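# A Short Proof of a Corrected Sion Theorem for the Lexicographic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caroff and Serea stated a Sion theorem for lexicographically ordered payoffs $\Phi\colon U\times V\to\mathbb{R}^n$. The set $U$ is compact convex, $V$ is convex, and the sublevel sets in $u$ and superlevel sets in $v$ are closed and convex. With their definition of the supremum by upper limits, the statement is false, as we show by an example. We prove it under unchanged hypotheses when suprema and infima are least upper and greatest lower bounds in $[-\infty,+\infty]^n$. The proof consists of one induction, using only the connectedness of two segments, and one appeal to compactness. We also obtain the identity with the original definition whenever the value lies in $\mathbb{R}^n$, in particular whenever $V$ is compact.

*Keywords:* Lexicographic order, minimax theorem, connectedness, saddle points.

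*2010 Mathematics Subject Classification:* 49K35, 90C47, 26B25.

## 1. Introduction

For distinct vectors $x,y$ with $n$ coordinates, write $x\prec y$ if $x_i<y_i$ at the first index $i$ where they differ. Write $x\lesssim y$ if $x\prec y$ or $x=y$. This total order is the lexicographic order. Our subject is its version of the following classical result [12], which will not be used in the proofs.

**Theorem 1.1.** (Sion) *Let $U$ and $V$ be nonempty convex subsets of topological vector spaces, with $U$ compact. If $\phi\colon U\times V\to\mathbb{R}$ is lower semicontinuous and quasi convex in $u$, and upper semicontinuous and quasi concave in $v$, then $\inf_u\sup_v\phi=\sup_v\inf_u\phi$.*

The main result of Caroff and Serea [1, Theorem 5.1] extends this identity to $\mathbb{R}^n$-valued functions, with semicontinuity defined through lexicographic level sets. Its statement needs a correction. A bounded subset of $\mathbb{R}^n$ may have no least upper bound in $\mathbb{R}^n$, so [1, Definition 2.1] builds substitutes $\overrightarrow{\sup}$ and $\overrightarrow{\inf}$ from upper and lower limits. The proof in [1] treats them as least upper and greatest lower bounds, following [1, Remark 2.2]. They do not have this property, and **the theorem, read literally, is false** (Example 4.4).

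We therefore use genuine bounds, which always exist in $[-\infty,+\infty]^n$. With this one change we prove the theorem under exactly its original hypotheses (Theorem 3.1). The literal identity follows when the value belongs to $\mathbb{R}^n$ (Theorem 4.3).

Sion's proof rests on the Knaster–Kuratowski–Mazurkiewicz theorem. The idea of using connectedness instead goes back to Wu [13]. It was developed in the level set method of Joó [6], for which see also [5, 8]. The closest predecessors of our argument are the elementary proofs of Komiya [10] and Kindler [7]. Komiya's scheme is the one followed in [1], and recently in [9].

Ordered payoffs are not new either. Komornik [11] proved a minimax theorem for functions with values in a linearly ordered space, motivated by the lexicographic order. Complete dense linear orders appear in [3] and in the formalization [2] of Komiya's proof. We claim no novelty for the use of connectedness or of ordered values. The simplification lies in Lemma 3.2, where an induction on *strict* inequalities at one fixed level removes most of the usual steps.

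Section 2 fixes the terminology. Section 3 contains the proof and a comparison with earlier ones. Section 4 treats saddle points, the original definition of the supremum, and counterexamples.

## 2. Preliminaries

### 2.1. Supremum and infimum of a set

Put $\overline{\mathbb{R}}=[-\infty,+\infty]$ and order $\overline{\mathbb{R}}^n$ lexicographically. Every $C\subset\overline{\mathbb{R}}^n$ has a least upper bound $s=\sup C$, given recursively by

$$s_i=\sup\{x_i \mid x\in C,\ x_j=s_j\text{ for all }j<i\},\qquad \sup\emptyset=-\infty. \tag{1}$$

Indeed, if $x\in C$ first differs from $s$ at the index $i$, then $x_i<s_i$. If $y\prec s$ first differs from $s$ at $i$, then (1) supplies $x\in C$ with $y\prec x$. The greatest lower bound $\inf C$ is obtained symmetrically. For $n=1$ these are the usual notions.

**Remark 2.1.** If $\alpha\in\overline{\mathbb{R}}^n$, $x\in\mathbb{R}^n$ and $\alpha\prec x$, then $\alpha\prec\lambda\prec x$ for some $\lambda\in\mathbb{R}^n$. It suffices to decrease the last coordinate of $x$ slightly.

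### 2.2. Level semicontinuity and quasi convexity

The following notions are those of [1].

**Definition 2.2.** Let $X$ be a convex subset of a topological vector space. A function $f\colon X\to\mathbb{R}^n$ is *vector level lower-semicontinuous* if $\{x\mid f(x)\lesssim\lambda\}$ is closed in $X$ for each $\lambda\in\mathbb{R}^n$. It is *quasi convex* if $f(z)\lesssim\max(f(x),f(y))$ whenever $z$ lies on the segment $[x,y]$. It is *vector level upper-semicontinuous*, respectively *quasi concave*, if $-f$ has the corresponding property.

Since the order is total, the sets $\{x\mid f(x)\prec\lambda\}$ are convex when $f$ is quasi convex, and open when $f$ is vector level upper-semicontinuous.

Segments are connected. Thus two nonempty sets that cover a segment must meet if they are both open in it or both closed in it.

## 3. Sion's theorem

**Theorem 3.1.** *Let $U$ and $V$ be nonempty convex subsets of topological vector spaces, with $U$ compact. Suppose that $\Phi\colon U\times V\to\mathbb{R}^n$ satisfies:*

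(i) *for each $v\in V$, $\Phi(\cdot,v)$ is vector level lower-semicontinuous and quasi convex;*

(ii) *for each $u\in U$, $\Phi(u,\cdot)$ is vector level upper-semicontinuous and quasi concave.*

*Then, with bounds taken in $\overline{\mathbb{R}}^n$,*

$$\inf_{u\in U}\ \sup_{v\in V}\ \Phi(u,v)=\sup_{v\in V}\ \inf_{u\in U}\ \Phi(u,v),$$

*and the infimum on the left is attained.*

We first prove a finite version.

**Lemma 3.2.** *Assume* (i) *and* (ii)*. Let $\lambda\in\mathbb{R}^n$, and suppose that for each $v\in V$ some $u\in U$ satisfies $\Phi(u,v)\prec\lambda$. Then for any $v_1,\dots,v_m\in V$ some $u\in U$ satisfies $\Phi(u,v_j)\prec\lambda$ for all $j$.*

**Proof.** We use induction on $m$, the case $m=1$ being the hypothesis. Let $m\ge2$, write $a=v_1$ and $b=v_2$, and consider the convex set

$$K=\{u\in U\mid \Phi(u,v_j)\prec\lambda\text{ for }3\le j\le m\}.$$

The sets $O_u=\{v\in[a,b]\mid\Phi(u,v)\prec\lambda\}$, $u\in K$, are open in $[a,b]$. They cover $[a,b]$, by the induction hypothesis applied to $v,v_3,\dots,v_m$. By quasi concavity, each nonempty $O_u$ contains $a$ or $b$. So the union of those containing $a$ and the union of those containing $b$ are nonempty open sets covering $[a,b]$, and they meet at some $w$. In other words, there are $x,y\in K$ with

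$$\mu:=\max\big(\Phi(x,a),\ \Phi(x,w),\ \Phi(y,w),\ \Phi(y,b)\big)\prec\lambda .$$

For every $z\in[x,y]$, quasi concavity and quasi convexity give

$$\min\big(\Phi(z,a),\Phi(z,b)\big)\lesssim\Phi(z,w)\lesssim\mu .$$

So the closed sets $\{z\in[x,y]\mid\Phi(z,a)\lesssim\mu\}$ and $\{z\in[x,y]\mid\Phi(z,b)\lesssim\mu\}$ cover $[x,y]$. They contain $x$ and $y$ respectively, hence they meet. A common point lies in $K$ and has the required property. $\square$

**Proof of Theorem 3.1.** Let $\alpha=\sup_v\inf_u\Phi(u,v)$. Every $\lambda\in\mathbb{R}^n$ with $\lambda\succ\alpha$ satisfies the hypothesis of Lemma 3.2. Hence finitely many of the closed sets

$$\{u\in U\mid\Phi(u,v)\lesssim\lambda\},\qquad v\in V,\quad\lambda\in\mathbb{R}^n,\quad\lambda\succ\alpha,$$

always have a common point: apply the lemma to the least $\lambda$ involved. By compactness, some $\bar u\in U$ belongs to all of them. By Remark 2.1, $\Phi(\bar u,v)\lesssim\alpha$ for every $v$. Therefore

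$$\sup_v\Phi(\bar u,v)\lesssim\alpha\lesssim\sup_v\Phi(u,v)\qquad\text{for all }u\in U,$$

the second inequality being immediate from the definition of $\alpha$. $\square$

**Remark 3.3.** For $n=1$ this is a complete proof of Theorem 1.1. It differs from Komiya's scheme [10, 1, 9] in three respects.

1. That scheme proves a two-point lemma by contradiction, then runs a separate induction in which $U$ is replaced by smaller compact sets. Here there is one direct induction, and compactness plays no part in it.

2. The two-point lemma fixes two levels in advance. It needs attained minima and a point strictly between two given values, and it tracks two nested families of level sets. Here the level $\lambda$ never changes, and $\mu$ is just the largest of four values already found.

3. The two-point lemma sorts the level sets into two classes, then uses a limit argument linking the two levels to show that each class is closed. Here the two subsets of $[a,b]$ are unions of open sets, so no such argument is needed.

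Kindler's proof [7] combines connectedness with the one-dimensional Helly theorem and Zorn's lemma, or a substitute for the latter. Neither tool occurs above. This description of [7], and that of [2] in the introduction, are from recollection and have not been checked against the texts.

## 4. Saddle points and the supremum defined by limits

We now return to the operations of [1, Definition 2.1]. Write $\Pi_i(x)=(x_1,\dots,x_i)$.

**Definition 4.1.** Let $C\subset\mathbb{R}^n$ be nonempty. Put $C_0=C$ and $c_1=\sup_{x\in C}x_1$. Let $C_i=\{x\in C_{i-1}\mid x_i=c_i\}$ if this set is nonempty, and $C_i=C_{i-1}$ otherwise. Put

$$c_{i+1}=\limsup_{x\in C_i,\ \Pi_i(x)\to(c_1,\dots,c_i)}x_{i+1}.$$

Then $\overrightarrow{\sup}\,C=(c_1,\dots,c_n)$, replaced by a top element $+\infty$ if some $c_i=+\infty$. The operation $\overrightarrow{\inf}$ is symmetric.

If a set has a least element belonging to $\mathbb{R}^n$, then $\overrightarrow{\inf}$ returns that element. This remains so when the recipe is applied to a set whose other members have infinite coordinates, as may happen in an iterated expression.

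**Proposition 4.2.** *For nonempty $C\subset\mathbb{R}^n$ we have $\sup C\lesssim\overrightarrow{\sup}\,C$, with equality if $\sup C\in\mathbb{R}^n$.*

**Proof.** Put $s=\sup C$. Let $k$ be the first index for which no $x\in C$ satisfies $\Pi_k(x)=\Pi_k(s)$, or $k=n$ if there is no such index. Induction on $i<k$ gives $C_i=\{x\in C\mid\Pi_i(x)=\Pi_i(s)\}$ and $c_{i+1}=s_{i+1}$. So $c$ and $s$ share their first $k$ coordinates. By (1), the remaining coordinates of $s$ equal $-\infty$. This proves the inequality. If $s\in\mathbb{R}^n$, then $k=n$ and $c=s$. $\square$

**Theorem 4.3.** *Under the assumptions of Theorem 3.1, let $\alpha$ be the common value. If $\alpha\in\mathbb{R}^n$, then*

$$\overrightarrow{\inf_{u\in U}}\ \overrightarrow{\sup_{v\in V}}\ \Phi(u,v)=\overrightarrow{\sup_{v\in V}}\ \overrightarrow{\inf_{u\in U}}\ \Phi(u,v)=\alpha .$$

*If $V$ is compact, then $\alpha\in\mathbb{R}^n$, and there is $(\bar u,\bar v)\in U\times V$ such that $\Phi(\bar u,v)\lesssim\alpha\lesssim\Phi(u,\bar v)$ for all $u\in U$, $v\in V$.*

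**Proof.** Fix $v$. The sets $\{u'\in U\mid\Phi(u',v)\lesssim\Phi(u,v)\}$, $u\in U$, are nonempty, closed and totally ordered by inclusion, so they have a common point. Thus $g(v)=\min_u\Phi(u,v)$ exists and equals $\overrightarrow{\inf}_u\Phi(u,v)$.

Suppose $\alpha\in\mathbb{R}^n$. Proposition 4.2 gives $\overrightarrow{\sup}_v\,g(v)=\alpha$. It also gives $\overrightarrow{\sup}_v\Phi(u,v)\gtrsim\alpha$ for every $u$, with equality at the point $\bar u$ found in the proof of Theorem 3.1. This proves the identity.

Now let $V$ be compact. For $\lambda\in\mathbb{R}^n$ the set $\{v\mid g(v)\gtrsim\lambda\}=\bigcap_u\{v\mid\Phi(u,v)\gtrsim\lambda\}$ is closed. The same argument with nested sets gives a maximizer $\bar v$ of $g$. Then $\alpha=g(\bar v)\in\mathbb{R}^n$, and $(\bar u,\bar v)$ is the required pair. $\square$

In particular, the convex–concave result [1, Corollary 3.3] follows without Fan's theorem. The next example shows that the condition $\alpha\in\mathbb{R}^n$ cannot be dropped.

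**Example 4.4.** Let $U=[-1,1]$, $V=[1,+\infty)$ and

$$\Phi(u,v)=\Big(-\frac1k,\ (-1)^k u\Big)\qquad\text{for }k\le v<k+1,\quad k=1,2,\dots$$

The first coordinate of $\Phi(\cdot,v)$ is constant and the second is linear, so its sublevel sets are closed intervals or empty. The function $\Phi(u,\cdot)$ is nondecreasing and constant on each $[k,k+1)$, so its superlevel sets are half-lines $[k,+\infty)$ or empty. Hence all hypotheses of [1, Theorem 5.1] hold. However,

$$\overrightarrow{\sup_{v}}\ \Phi(u,v)=(0,|u|),\qquad \overrightarrow{\inf_{u}}\ \Phi(u,v)=\Big(-\frac1k,-1\Big),$$

and therefore

$$\overrightarrow{\inf_{u}}\ \overrightarrow{\sup_{v}}\ \Phi=(0,0)\ne(0,-1)=\overrightarrow{\sup_{v}}\ \overrightarrow{\inf_{u}}\ \Phi .$$

The vector $(0,-1)$ bounds all values of $\Phi$ from above, yet it lies strictly below every $\overrightarrow{\sup}_v\Phi(u,v)$. This is the failure of [1, Remark 2.2(ii)], in its form for suprema. With genuine bounds both sides equal $(0,-\infty)$, in agreement with Theorem 3.1.

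Finally, [1, Theorems 5.3 and 5.4] assert the minimax identity for bounded payoffs when level semicontinuity is replaced by semicontinuity of each coordinate. These variants fail for both notions of supremum. Such failures for lexicographic payoffs go back to Fishburn [4] and Komornik [11, Theorem 1].

**Example 4.5.** Let $U=V=[-1,1]$ and $\Phi(u,v)=(uv,v)$. This function is bounded, continuous and affine in each variable, so it satisfies the hypotheses of both variants. The maximum over $v$ is $(u,1)$ for $u\ge0$ and $(-u,-1)$ for $u<0$. The minimum over $u$ is $(-|v|,v)$. Thus

$$\min_u\max_v\Phi=(0,1)\neq(0,0)=\max_v\min_u\Phi ,$$

and every extremum is attained. Theorem 3.1 does not apply, because $\{u\mid\Phi(u,1)\lesssim(0,0)\}=[-1,0)$ is not closed.
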